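\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Pauli Assembly of Finite Element Operators\\ by Counting XOR Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expanding a finite element stiffness matrix in the $n$-qubit Pauli basis takes
$O(n4^n)$ operations with general-purpose methods. Philo and Oskay lowered this to
$O(n2^{\gamma_d n})$, $\gamma_d=2-1/(d+1)$, for $d$-dimensional meshes with a balanced
recursive partition, and obtained weaker bounds for unbalanced partitions. Their
algorithm, PHASE, combines two decomposition schemes across the levels of the
partition. We give a short proof of all these bounds. It is known that one
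Walsh--Hadamard transform suffices for each value taken by the bitwise XOR of a row
index and a column index of a nonzero entry. We show by a direct count that only
$O(2^{nd/(d+1)})$ values occur. The count gives the exponent $\gamma_d$ for unbalanced
partitions as well. If the partition may be chosen freely, a similar count reduces the
cost to $O(N\log^{d+1}N)$ for a domain in $\R^d$ with $N$ degrees of freedom.
\end{abstract}

\section{Introduction}

The finite element method turns a boundary value problem into a sparse linear system
$Ku=f$ with $N$ degrees of freedom (DoFs). Quantum algorithms for such
systems~\cite{hhl,montanaro} need access to $K$ through unitary operations. One way to
provide it is a linear combination of unitaries~\cite{childs}, and a standard choice of
unitaries is the set $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$ of Pauli strings. Once the
DoFs have been given distinct $n$-bit labels, the classical task is to list the nonzero
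terms of
\begin{equation}\label{eq:pauli}
K=\sum_{P\in\mathcal P_n}\alpha_P P,\qquad \alpha_P=2^{-n}\operatorname{Tr}(PK).
\end{equation}

For a general matrix this takes $O(n4^n)$ operations, either by the Tensorized Pauli
Decomposition (TPD) of Hantzko et al.~\cite{hantzko} or by the Walsh--Hadamard method of
Gidney~\cite{gidney} and Georges et al.~\cite{georges}. The latter groups the entries
$K_{ab}$ by the bitwise XOR $a\oplus b$, which we call the \emph{mask}, and transforms
each group separately. Empty groups can be skipped, as Khellat et al.~\cite{khellat} and
Dutta and Sarkar~\cite{dutta} point out. Masks have been counted for tridiagonal and
banded matrices~\cite{kondo,arseniev,koska}, and Pauli terms have been counted for
stiffness matrices on Cartesian grids~\cite{dutta}.

Unstructured meshes were treated by Philo and Oskay~\cite{phase}. Their algorithm,
PHASE, labels the DoFs by recursive bisection. It applies TPD in the full space to the
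elements cut near the root. The other elements are decomposed in reduced spaces, lifted
by projectors, and aggregated level by level. If no child in the bisection receives more
than a fraction $\delta=2^{-\eta}$ of its parent's nodes, their main result is that
\eqref{eq:pauli} can be computed at cost
\begin{equation}\label{eq:phase}
\begin{cases}
O(n2^{\gamma(\eta,d)n}), & 1/2<\eta\le 1,\\
O(n^22^{2n}), & \eta=1/2,\\
O(n2^{n/\eta}), & 0<\eta<1/2,
\end{cases}
\qquad \gamma(\eta,d)=2-\frac{2\eta-1}{1+d(2\eta-1)},
\end{equation}
where $d$ is the intrinsic dimension of the mesh. Balanced bisection, $\eta=1$, gives
the exponent $\gamma_d=2-1/(d+1)$.

In this manuscript we show that the ordinary Walsh--Hadamard method already produces the
same output at cost $O(n2^{\gamma_d n})$, whatever the imbalance. The reason is that an
element whose labels share their first $j$ bits has masks that begin with $j$ zeros.
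There are only $2^{n-j}$ such masks, and few elements are of any other kind. This one
count replaces the two TPD schemes, the lifting map, the level-wise aggregation and the
three regimes of \eqref{eq:phase}. The hierarchical labels, the cut element estimate and
the choice $j\approx n/(d+1)$ come from~\cite{phase}, although here $j$ appears only in
the analysis. The assembly algorithm is that of~\cite{gidney,georges,khellat}. Our
contribution is the count of masks, and we prove every ingredient that we use.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:framework} describes the
mesh, its partition and the labels. Section~\ref{sec:assembly} bounds the cost of
assembly by the number of masks, and Section~\ref{sec:analysis} counts them.
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:n}, which the proofs do not
use, concerns the meaning of $n$ in \eqref{eq:phase}.

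\section{Background}\label{sec:background}

\subsection{Pauli Strings}

We identify $n$-bit strings with the integers $0,\dots,2^n-1$, most significant bit
first, and write $\langle x,z\rangle=\sum_t x_tz_t\in\mathbb Z$. Since $Y=iXZ$, the
Pauli strings are the operators
$P_{x,z}=\bigotimes_t i^{x_tz_t}X^{x_t}Z^{z_t}$ with $x,z\in\{0,1\}^n$. They act by
\begin{equation}\label{eq:action}
P_{x,z}|a\rangle=i^{\langle x,z\rangle}(-1)^{\langle z,a\rangle}|a\oplus x\rangle .
\end{equation}

\subsection{Fast Walsh--Hadamard Transform (FWHT)}

The Walsh--Hadamard transform of $f:\{0,1\}^n\to\mathbb C$ is
$\hat f(z)=\sum_a(-1)^{\langle z,a\rangle}f(a)$. Splitting the sum on the first bit of
$a$ expresses $\hat f$ as the sum and the difference of two transforms of half the
length. All values of $\hat f$ are therefore found in $O(n2^n)$ operations.

\section{Geometric Framework}\label{sec:framework}

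Implied constants may depend on the domain and on the regularity constants below, but
not on the mesh size. We write $\beta=1-1/d$.

\begin{definition}[Mesh]
Let $\Omega$ be a bounded Lipschitz domain in $\R^d$, or a compact $d$-dimensional
Lipschitz surface in a Euclidean space. A \emph{mesh} of size $h$ divides $\Omega$ into
elements with disjoint interiors, each of diameter at most $h$ and of volume
$\asymp h^d$. Each node carries at least one DoF, and each element has at most
$\nu=O(1)$ DoFs.
\end{definition}

Conforming, shape-regular, quasi-uniform meshes have these properties. The part of
$\Omega$ in a ball of radius $O(h)$ has volume $O(h^d)$, so
\begin{equation}\label{eq:packing}
\text{a set of diameter $O(h)$ meets $O(1)$ elements.}
\end{equation}
In particular each node lies in $O(1)$ elements, and the number of elements is
$\asymp N\asymp h^{-d}$.

\subsection{Recursive Partitioning and Cut Elements}

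\begin{definition}[Hierarchy]
A \emph{hierarchy} is a binary tree of sets of nodes $S_q$, called \emph{cells} and
indexed by bit strings $q$. The root contains all nodes. Each cell is either a leaf with
$O(1)$ nodes or the disjoint union of two nonempty children $S_{q0}$ and $S_{q1}$. The
\emph{depth} of $S_q$ is the length of $q$. The \emph{cut set} $T^\times_q$ consists of
the elements for which $S_q$ is the smallest cell containing all their nodes. The
\emph{imbalance} is at most $\delta$ if every child has at most $\delta$ times as many
nodes as its parent.
\end{definition}

\begin{definition}[Separator]\label{def:separator}
A \emph{separator} for a non-leaf cell $S_q$ is a set $\Sigma_q$ that meets every
element of $T_q^\times$, such as the zero set of a continuous function whose sign
divides the cell. It is \emph{regular} if it is covered by $O(1)$ images of the cube
$[0,h|S_q|^{1/d}]^{d-1}$ under maps with Lipschitz constant $O(1)$.
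\end{definition}

Thus a regular separator is a Lipschitz hypersurface at the length scale of its cell.
This spells out the uniformity that is used in~\cite[Appendix~A.1]{phase} when the
estimate for one separator is applied to every subdomain.

\begin{proposition}[Cut element scaling]\label{prop:cut}
If every non-leaf cell has a regular separator, then
\begin{equation}\label{eq:cut}
|T^\times_q|=O(|S_q|^{\beta})\qquad\text{for every cell }S_q.
\end{equation}
\end{proposition}

\begin{proof}
Divide the cube into $\lceil|S_q|^{1/d}\rceil^{d-1}=O(|S_q|^\beta)$ subcubes of side at
most $h$. Each image of a subcube has diameter $O(h)$, so it meets $O(1)$ elements by
\eqref{eq:packing}. A leaf has $O(1)$ nodes and hence $O(1)$ incident elements.
\end{proof}

Only \eqref{eq:cut} is needed below, so any partitioner that guarantees it may be used.

\subsection{DoF Encoding}

The \emph{padded encoding} is the one used by PHASE. For a DoF in the leaf $S_q$, extend
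$q$ with zeros to the depth of the tree, and append a local code of fixed length $O(1)$
that distinguishes the DoFs of that leaf. The labels are distinct, and those of any cell
$S_q$ are exactly the ones that begin with $q$. For balanced bisection the register
length is $n=\log_2N+O(1)$, but imbalance makes it longer.

The \emph{compact encoding} numbers the DoFs $0,\dots,N-1$ in the order of their padded
labels. It uses $n=\lceil\log_2N\rceil$ qubits for every hierarchy, and the labels of
each cell form an interval of integers.

In either case $N\le 2^n$, and $K$ is the $2^n\times2^n$ matrix obtained by adding each
element matrix into the rows and columns given by its labels.

\section{Pauli Assembly by Masks}\label{sec:assembly}

A \emph{mask of an element} is a string $a\oplus b$, where $a$ and $b$ are labels of its
DoFs. Let $\mu$ be the number of distinct masks over the whole mesh. The following is
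the method of~\cite{gidney,georges} with empty groups skipped~\cite{khellat}.

\begin{proposition}[Assembly]\label{prop:assembly}
For any distinct $n$-bit labels, the expansion \eqref{eq:pauli} has at most $\mu2^n$
nonzero terms and can be computed from the element matrices in $O(\mu n2^n)$ operations.
\end{proposition}

\begin{proof}
Put $f_x(a)=K_{a,a\oplus x}$. By \eqref{eq:action}, the coefficient of $P_{x,z}$ is
\begin{equation}\label{eq:coefficient}
2^{-n}\sum_a\langle a|KP_{x,z}|a\rangle=2^{-n}\,i^{\langle x,z\rangle}\hat f_x(z).
\end{equation}
The function $f_x$ vanishes unless $x$ is a mask. Sort the $O(N)$ entries of the element
matrices by mask, in $O(nN)=O(n2^n)$ operations. For each mask $x$, add its entries into
the array $f_x$, apply the FWHT, and output the nonzero coefficients
\eqref{eq:coefficient} with their strings. This takes $O(n2^n)$ further operations per
mask.
\end{proof}

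\section{Asymptotic Complexity Analysis}\label{sec:analysis}

As in~\cite{phase}, the hierarchy is part of the input.

\begin{theorem}\label{thm:main}
Let a $d$-dimensional mesh have a hierarchy that satisfies \eqref{eq:cut}, for instance
one made by regular separators. The Pauli expansion of $K$ can be computed in
\[
O(n2^{\gamma_dn})\text{ operations},\qquad \gamma_d=2-\frac1{d+1},
\]
\begin{enumerate}
\item[(a)] in the padded encoding, with no assumption on the imbalance;
\item[(b)] in the compact encoding, if the imbalance is at most a fixed $\delta<1$. Here
the constant depends on $\delta$, and for $d=1$ there is an additional factor $n$.
\end{enumerate}
\end{theorem}

The theorem contains every case of \eqref{eq:phase}, whether $n$ is taken to be the
padded register length or $\lceil\log_2N\rceil$; both conventions occur in~\cite{phase}.
Indeed, for $\eta=1$ they agree up to $O(1)$ and part~(a) applies. For $\eta<1$ each
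exponent in \eqref{eq:phase} is strictly greater than $\gamma_d$, so both parts are
exponentially stronger than \eqref{eq:phase}.

\subsection{The Mask Count}

Put $j=\lceil n/(d+1)\rceil$, and let $E$ be the number of elements whose labels do not
all share their first $j$ bits. Each of these elements has at most $\nu^2$ masks. Every
mask of every other element begins with $j$ zeros. Hence
\begin{equation}\label{eq:count}
\mu\le 2^{n-j}+\nu^2E .
\end{equation}
It now suffices to prove
\begin{equation}\label{eq:goal}
E=O\bigl(2^{\beta n+j/d}\bigr).
\end{equation}
Both terms of \eqref{eq:count} are then $O(2^{nd/(d+1)})$, and
Proposition~\ref{prop:assembly} gives the cost $O(n2^{\gamma_dn})$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
An element counted by $E$ belongs to the cut set of a cell of depth $k<j$. There are at
most $2^k$ cells of depth $k$. Each has at most $2^{n-k}$ nodes, because its labels are
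distinct and share their first $k$ bits. By \eqref{eq:cut},
\[
E=O\Bigl(\sum_{k<j}2^k\,2^{\beta(n-k)}\Bigr)
 =O\Bigl(2^{\beta n}\sum_{k<j}2^{k/d}\Bigr)
 =O\bigl(2^{\beta n+j/d}\bigr).\qedhere
\]
\end{proof}

\subsection{Unbalanced Partitions on a Minimal Register}

Part~(b) removes the extra qubits that padding spends on an unbalanced tree. The idea of
cutting the leaf order of a separator tree into equal intervals goes back to Bhatt and
Leighton~\cite{bhatt}, and the charging below is of a kind standard for separators.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The strings with a given $j$-bit prefix form an interval of length $L=2^{n-j}$, which we
call a block. Call a cell \emph{wide} if its labels meet more than one block. Every
element counted by $E$ belongs to the cut set of a wide cell. Let each wide cell $S$
charge $|S|^{-1/d}$ to each of its labels. It then charges at least $|S|^\beta$ in all,
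so by \eqref{eq:cut}, $E$ is at most a constant times the total charge.

Consider a label in the $r$-th place from the nearer end of its block. A wide cell
containing it is an interval that leaves the block, so it has at least $r$ labels and at
least $r/\nu$ nodes. The cells containing the label are nested, and their sizes grow by
a factor of at least $1/\delta$ at each step. The label is therefore charged at most
$(r/\nu)^{-1/d}\sum_{t\ge0}\delta^{t/d}=O(r^{-1/d})$. Each $r$ occurs at most twice in
each of the $2^j$ blocks, so
\[
E=O\Bigl(2^j\sum_{r=1}^{L}r^{-1/d}\Bigr).
\]
For $d\ge2$ this is $O(2^jL^\beta)$, which is \eqref{eq:goal}. For $d=1$ it is
$O(n2^j)$, which is \eqref{eq:goal} with an additional factor $n$.
\end{proof}

\subsection{Grid-Aligned Partitions}

Theorem~\ref{thm:main} accepts whatever hierarchy it is given. When the labels are ours
to choose, separators are unnecessary and the cost is nearly linear. The next proof
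applies the familiar count of masks for a tridiagonal matrix~\cite{kondo,arseniev,koska}
in each coordinate of a background grid.

\begin{theorem}\label{thm:grid}
Every mesh of a bounded Lipschitz domain in $\R^d$ has an encoding on $n=\log_2N+O(1)$
qubits in which the Pauli expansion of $K$ has $O(N\log^dN)$ terms. The encoding and the
expansion can be computed in $O(N\log^{d+1}N)$ operations.
\end{theorem}

\begin{proof}
Translate $\Omega$ into $[0,2^th)^d$, where $2^t\asymp1/h$. By \eqref{eq:packing}, each
cube of the grid of side $h$ contains at most $2^c$ DoFs, for a constant integer $c$.
Label a DoF at the node $v$ by the $t$-bit integers
$\lfloor v_1/h\rfloor,\dots,\lfloor v_d/h\rfloor$, followed by a $c$-bit code that
distinguishes it within its cube. One sort finds these codes, and
$n=dt+c=\log_2N+O(1)$.

For two nodes of one element, corresponding integers differ by at most $1$. The XOR of
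equal or consecutive $t$-bit integers is one of the $t+1$ strings
$0\cdots01\cdots1$. Hence $\mu\le2^c(t+1)^d$, and Proposition~\ref{prop:assembly}
finishes the proof.
\end{proof}

Up to a permutation of the qubits, these labels are the Morton
addresses~\cite{morton} produced by repeatedly halving a bounding cube.

\section{Conclusion}\label{sec:conclusion}

The bounds of Philo and Oskay follow from one property of hierarchical labels: they
produce only $O(2^{nd/(d+1)})$ masks. One FWHT per mask then yields the exact expansion,
at cost $O(n2^{5n/3})$ for $d=2$ and $O(n2^{7n/4})$ for $d=3$. These exponents hold for
embedded surfaces, and they persist past the threshold $\delta\approx0.71$ at which
\eqref{eq:phase} loses its advantage.

Our results bound the classical work needed to obtain the expansion. We report no
timings, and we make no claim about the speed of the PHASE implementation itself.
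Theorem~\ref{thm:grid} changes the labels and hence the coefficients, and it needs a
full-dimensional domain. Whether a nearly linear cost is possible for strongly graded
meshes on $\log_2N+O(1)$ qubits is not addressed here.

\appendix

\section{Register Length under Imbalance}\label{app:n}

In Theorem~\ref{thm:main}, $n$ is always the number of qubits on which the output
strings act. One might instead try to keep the padded labels while reading the $n$ of
\eqref{eq:phase} as $\log_2N$. No algorithm satisfies that mixed statement, because the
output can be too long.

Take the Laplace stiffness matrix for linear elements on a uniform mesh of an interval
with $N$ nodes. Split each run of $M\ge2$ consecutive nodes into runs of
$\lfloor0.7M\rfloor$ and $\lceil0.3M\rceil$ nodes. Both have between $0.3M$ and $0.7M$
nodes, so $\eta=\log_2(1/0.7)>1/2$, and the mixed statement would give a cost of
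$o(N^2)$. Along the branch of larger children, the cell of depth $t$ has at least
$0.7^tN-10/3$ nodes. The padded register therefore has
$2^n\gtrsim N^{1/\eta}\ge N^{1.9}$. Every leaf has depth at least
$\log N/\log(1/0.3)>0.57\log_2N$, which for large $N$ exceeds $2k+1$, where
$k=\lfloor\frac14\log_2N\rfloor$.

At each split, either child may be given the bit $0$. Below each of the $2^k$ cells
$S_q$ of depth $k$, make these choices so that the two nodes of its single cut element
have labels beginning with $q\,0\,q$ and $q\,1\,0^k$. The nonzero mask $x$ of this
element begins with $0^k\,1\,q$, and no other element has that mask. So $f_x$ is
supported on two points $a$ and $a\oplus x$, where it takes equal values, and
\[
\hat f_x(z)=f_x(a)(-1)^{\langle z,a\rangle}\bigl(1+(-1)^{\langle z,x\rangle}\bigr)
\]
is nonzero for half of all $z$. By \eqref{eq:coefficient}, the expansion has at least
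$2^{k+n-1}\gtrsim N^{2.15}$ nonzero terms.

\end{document}
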